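# Minimax Density Estimation on an Interval under Unknown Additive Noise and Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $Y_k=X_k+\epsilon_k$ and estimate the marginal density $f$ of a stationary mixing signal on $[0,1]$. For a known noise density with degree of ill-posedness $\delta$, Hosseinioun (2016) gave the rate $n^{-2s/(2s+2\delta+1)}$ over Besov balls. We show that serial dependence can replace knowledge of the noise density.

Let $f\in B^s_{p,r}$, $p\ge2$, have zeros of exact orders $a,b\ge0$ at the endpoints, with $s>\max(a,b)+1$. Let the law of two consecutive signals be a mixture of the independent law and, with weight $\tau$, a law satisfying smoothness and non-degeneracy conditions. The noise density is unknown and square integrable. It has $2\min(a,b)$ moments, of which the first $\min(a,b)$ are known. Under summable strong mixing, a convex minimum-contrast estimator has mean integrated squared error at most of order
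$$(1+n\tau^2)^{-2s/(2s+2\delta+2|a-b|+1)},$$
and we prove a matching minimax lower bound. For $a=b$ and fixed $\tau>0$ this is the known-noise rate. If no moment is known, a polynomial rate remains.

**Keywords:** Blind Deconvolution, Density Estimation, Mixing Sequence, Minimax Rate, Besov Ball

## 1. Introduction

Many quantities can be recorded only through an instrument that perturbs them. The usual model is
$$Y_k=X_k+\epsilon_k,\qquad k=1,\dots,n. \tag{1}$$
Here $(X_k)$ is strictly stationary with marginal density $f$ on $[0,1]$. The $\epsilon_k$ are i.i.d. with density $g$ and independent of $(X_k)$.

For known $g$ and independent signals, optimal rates go back to Carroll and Hall [1] and Fan [2]. See Fan and Koo [3] for wavelet methods and Belomestny and Goldenshluger [4] for more general noise laws. Dependent signals were treated by Masry [5], Kulik [6], and Comte, Dedecker and Taupin [7]. Hosseinioun [8, Theorem 3.1] bounds the mean integrated squared error (MISE) of a linear wavelet estimator by $Cn^{-2s/(2s+2\delta+1)}$, under a covariance condition and a bound on joint densities. All these estimators are built from $g$, which is seldom known in practice.

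The common remedies are a calibration sample (Johannes [9]), repeated measurements (Li and Vuong [10]; Delaigle, Hall and Meister [11]), or symmetry of the noise (Delaigle and Hall [12]). Gassiat, Le Corff and Lehéricy [13] [14] discovered that dependence in the signal can itself identify the model, up to translation. The rates in [14] are logarithmic, in a setting where the noise may be arbitrarily smooth. We know of no earlier polynomial rate for (1) with unknown, possibly asymmetric noise and nonparametric dependence.

In this paper we obtain the rate of [8] without knowing $g$ or $\delta$, when $f$ vanishes to the same order at both endpoints. We use no additional sample, no symmetry and no bound on joint densities. In exchange, the dependence must be non-degenerate and $s$ must exceed a threshold. For the sharp rate, finitely many noise moments must also be known if $f$ vanishes at both endpoints.

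We also determine the exact price of not knowing $g$. The sample size $n$ becomes $n\tau^2$, where $\tau$ measures the dependence. The index $\delta$ becomes $\delta+|a-b|$, where $a$ and $b$ are the two orders of vanishing.

Section 2 gives the assumptions and the estimator, and Section 3 the risk bounds. Section 4 treats three mixing conditions and two examples. Section 5 contains the proofs.

## 2. Estimation Procedure

Functions on $[0,1]$ are extended by zero. We write $h^{(k)}$ for the derivative inside the interval and $D^kh$ for the distributional derivative on $\mathbb R$. Put
$$\tilde h(t)=\int e^{-itx}h(x)\,dx,\qquad \mathcal Lh(z)=\int e^{-zx}h(x)\,dx,\qquad \langle t\rangle=1+|t|.$$
Fix integers $a,b\ge0$ and set
$$\nu=\min(a,b),\qquad d=|a-b|,\qquad q=\max(a,b)+1.$$
Fix also $\delta>1$, $s>q$, $p\in[2,\infty]$, $r\in[1,\infty]$, $q<\sigma<\min(s,q+1)$ and $M\ge1$. We assume that
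$$|\tilde g(t)|\ge M^{-1}\langle t\rangle^{-\delta},\qquad \|g\|_2\le M,\qquad E|\epsilon_1|^{2\nu}\le M. \tag{2}$$
Only the moments $E\epsilon_1^l$, $1\le l\le\nu$, are known. Thus nothing is known when $\nu=0$, and for $\nu=1$ it is enough that the noise is centered.

Let $\{\phi_{j_0,k},\psi_{j,k}\}$ be a wavelet basis of $L_2[0,1]$ of regularity greater than $s$ [15]. The ball $B^s_{p,r}(M)$ consists of the functions $h$ with
$$\Big\|\big(\textstyle\int h\phi_{j_0,k}\big)_k\Big\|_{\ell_p}+\Big\|\Big(2^{j(s+1/2-1/p)}\big\|\big(\textstyle\int h\psi_{j,k}\big)_k\big\|_{\ell_p}\Big)_{j\ge j_0}\Big\|_{\ell_r}\le M.$$
We denote the $L_2$-Sobolev spaces by $H^\sigma$.

Let $u_0=0$ and $u_j=1/j$ for $j\ge1$. Let $Q$ be the law of a pair $(U,V)$ in $[0,1]^2$ whose coordinates both have density $f$. Define
$$f_j(x)=f(x)\,E_Q[e^{-iu_jU}\mid V=x],\qquad j\ge0,$$
so that $f_0=f$. We use the following conditions.

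- **(A1)** $f\in B^s_{p,r}(M)$, and $\|f_j\|_{H^\sigma(0,1)}\le M$ for all $j\ge0$.
- **(A2)** $f$ has a zero of exact order $a$ at $0$ and of exact order $b$ at $1$. Order zero means a positive value.
- **(A3)** For some $j$, the ratio $f_j/f$ has different limits at $0$ and at $1$.
- **(A4)** There is no $z\in\mathbb C$ such that $E_Q[e^{-zV}\mid U]=0$ almost surely.

Since $|f_j|\le f$, each $f_j$ vanishes at the endpoints at least to the orders $a$ and $b$. With $A_j=f_j^{(a)}(0)$ and $B_j=f_j^{(b)}(1)$, condition (A3) reads $A_0B_j\ne A_jB_0$. It says that $U$ behaves differently given $V=0$ and given $V=1$.

Condition (A4) is one half of the identifiability condition of [13] [14]. It holds whenever $h\mapsto E_Q[h(V)\mid U]$ is injective on bounded functions. Note that only $f$, and not the conditional law, needs smoothness $s$.

A set $\mathcal Q$ of such laws is called *admissible* if it is closed under weak convergence and its members satisfy (A1)–(A4). In particular, any single law satisfying (A1)–(A4) forms an admissible set.

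**The estimator.** Let $m=\lfloor n/2\rfloor$ and
$$\hat\varphi_j(t)=\frac1m\sum_{k=1}^m e^{-iu_jY_{2k-1}-itY_{2k}}.$$
Its mean is $\varphi_j=\tilde g\tilde F_j$, where $F_j(x)=f(x)E[e^{-iu_jY_1}\mid X_2=x]$ and $F_0=f$. Hence
$$\tilde F_j\varphi_0-\tilde F_0\varphi_j=0. \tag{3}$$
This equation is linear in $(F_j)$, and its coefficients can be estimated without knowing $g$.

For $l\le\nu$, let $P_l$ be the polynomial with $EP_l(x+\epsilon_1)=x^l$. It is determined by the known moments. Put $\hat\mu_l=m^{-1}\sum_{k\le m}P_l(Y_{2k})$.

Let $\mathcal C$ be the convex set of sequences $G=(G_j)_{j\ge0}$ of complex functions on $[0,1]$ such that:

- $G_0$ is a probability density in $B^s_{p,r}(M)$;
- for every $j$, $\|G_j\|_{H^{\nu+1}(0,1)}\le M$ and $G_j^{(k)}(0)=G_j^{(k)}(1)=0$ for $k<\nu$.

Integration by parts gives a constant $L$ such that
$$|\tilde G_j(t)|\le L\langle t\rangle^{-\nu-1}\qquad(G\in\mathcal C,\ j\ge0). \tag{4}$$
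With the norm $N(\xi)=\sup_{T\ge1}\big(T^{-1}\int_{-T}^T|\xi|^2\big)^{1/2}$, define the convex contrast
$$J_n(G)=\sum_{l=1}^{\nu}\Big|\int x^lG_0-\hat\mu_l\Big|+\sum_{j\ge1}2^{-j}N\Big(\langle\cdot\rangle^{\nu+1}\big(\tilde G_j\hat\varphi_0-\tilde G_0\hat\varphi_j\big)\Big). \tag{5}$$
Choose $\hat G\in\mathcal C$ with $J_n(\hat G)\le\inf_{\mathcal C}J_n+1/n$, and set $\hat f=\hat G_0$. The contrast is continuous for the separable product topology of $H^{\nu+1}$, so $\hat G$ can be chosen measurably from a countable dense subset.

The estimator is a probability density. It has no bandwidth, and it does not use $g$, $\delta$, $d$, $\mathcal Q$ or the strength of the dependence.

Identity (3) is the cross relation of Xu, Liu, Tong and Kailath [16] from blind channel identification. The associated convolution operator is a continuous analogue of the resultant matrix, of the kind studied by Gohberg and Heinig [17]. The closest statistical work is [14], which eliminates the noise through a different, non-convex contrast. Our main tool is a stability estimate for (3) that is uniform in the resolution level (Lemma 5.2).

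## 3. Optimality Results

Write $\mathrm{MISE}(\hat f)=E\|\hat f-f\|_2^2$.

**Theorem 3.1.** *Consider model (1) under (2), and let $\mathcal Q$ be admissible. Suppose that:*

*a) for every $m\ge1$ and every measurable $\Psi:[0,1]^2\to[-1,1]$,*
$$\operatorname{Var}\Big(\sum_{k=1}^m\Psi(X_{2k-1},X_{2k})\Big)\le Mm;$$

*b) the pair $(X_1,X_2)$ has law $(1-\tau)\,f\otimes f+\tau Q$, where $\tau\in[0,1]$ and $Q\in\mathcal Q$ has marginal density $f$.*

*Then, for all $n\ge2$,*
$$\mathrm{MISE}(\hat f)\le C\,(1+n\tau^2)^{-2s/(2s+2\delta+2d+1)}.$$
*The constant $C$ depends only on $\mathcal Q$ and on the parameters fixed in Section 2.*

If the law of $(X_1,X_2)$ itself satisfies (A1)–(A4), one may take $\tau=1$. For $a=b$ the bound is then $Cn^{-2s/(2s+2\delta+1)}$, which is the bound of [8] for known noise. The next theorem shows that the dependence on both $\tau$ and $d$ is sharp.

**Theorem 3.2.** *For all $a,b,\delta,s,p,r,\sigma$ as in Section 2, there are $M$, $c>0$, an admissible set $\mathcal Q$ and values of the first $\nu$ noise moments such that, for all $n\ge2$ and $\tau\in[0,1]$,*
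$$\inf_{\check f}\ \sup\ \mathrm{MISE}(\check f)\ge c\,(1+n\tau^2)^{-2s/(2s+2\delta+2d+1)}.$$
*The infimum is over all estimators. The supremum is over the signals and noises that satisfy the assumptions of Theorem 3.1 with this $\tau$ and these moments. The bound still holds if the signals are required to be geometrically $\alpha$-, $\beta$- and $\rho$-mixing.*

The two theorems give the minimax rate over every admissible set containing this $\mathcal Q$. Over such a set, uniformly consistent estimation is possible exactly when $n\tau^2\to\infty$. In particular, some assumption that excludes independent signals is unavoidable.

When $\nu=0$, no moments are used. When $\nu\ge1$, they can be dropped at the cost of a weaker bound.

**Theorem 3.3.** *Let $\nu\ge1$, and define $\hat f^\circ$ like $\hat f$ but without the first sum in (5). Under the assumptions of Theorem 3.1, with no noise moment required to be known or finite,*
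$$\mathrm{MISE}(\hat f^\circ)\le C(1+n\tau^2)^{-\kappa},\qquad \kappa=\frac{2}{2\nu+1}\cdot\frac{2(s-\nu)}{2(s-\nu)+2\delta+2d+1}.$$

We do not claim that this last exponent is optimal, and we do not treat $s\le q$. The constants in the upper bounds come from a compactness argument and are not explicit.

## 4. Applications

We now verify assumption a), with a large enough $M$, for the three dependence structures considered in [8]. Let $\mathcal P=\sigma(X_l,\,l\le0)$ and $\mathcal F_k=\sigma(X_l,\,l\ge k)$.

For the examples, let $\mathcal D$ be the set of all densities in $B^s_{p,r}(M_0)$ that satisfy (A2) with $|f^{(a)}(0)|,|f^{(b)}(1)|\ge1/M_0$. It is compact in $H^q(0,1)$.

### 4.1. The Strong Mixing Case

Let $\alpha_k=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal P,\ B\in\mathcal F_k\}$.

**Proposition 4.1.** *If $\sum_k\alpha_k<\infty$, then a) holds.*

This condition is weaker than the weighted summability used in [8]. It is the condition used for known noise in [7, Remark 4.1].

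### 4.2. The ρ-Mixing Case

Let $\rho_k$ be the maximal correlation between $L_2(\mathcal P)$ and $L_2(\mathcal F_k)$.

**Proposition 4.2.** *If $\sum_k\rho_{2^k}<\infty$, then a) holds.*

*In particular, let $Z$ be stationary reflected Brownian motion on $[0,1]$, let $\Delta>0$, and let $X_k=\Phi^{-1}(Z_{k\Delta})$, where $\Phi$ is the distribution function of $f$. Then Theorem 3.1 applies with $\tau=1$, uniformly over $f\in\mathcal D$.*

### 4.3. The β-Mixing Case

Let $\beta_k=\frac12\sup\sum_{l,l'}|P(S_l\cap S'_{l'})-P(S_l)P(S'_{l'})|$, the supremum being over finite partitions $(S_l)\subset\mathcal P$ and $(S'_{l'})\subset\mathcal F_k$.

**Proposition 4.3.** *If $\sum_k\beta_k<\infty$, then a) holds.*

*In particular, let the signal keep its value with probability $\tau$ at each step and otherwise be redrawn from $f$. Then Theorem 3.1 applies uniformly over $f\in\mathcal D$ and $\tau\le1/2$.*

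In this last example the times of change are unobserved, and $(X_1,X_2)$ has no joint density if $\tau>0$.

## 5. Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$, $\tau$ or the resolution $K$. We take $a\le b$, so that $\nu=a$ and $q=b+1$. The other case follows by applying the arguments to the functions reflected by $x\mapsto1-x$.

If $h\in H^q(0,1)$ vanishes at least to order $a$ at $0$ and $b$ at $1$, then
$$D^{a+1}h=h^{(a)}(0)\delta_0-h^{(a)}(1)\delta_1+h^{(a+1)}, \tag{6}$$
$$D^{q}h=\sum_{k=a}^bh^{(k)}(0)D^{b-k}\delta_0-h^{(b)}(1)\delta_1+h^{(q)}, \tag{7}$$
where $\delta_0$ and $\delta_1$ are Dirac masses.

**Lemma 5.1.** *Let $h=(h_0,h_1)$ be a pair of such functions. Suppose that the vectors $A=h^{(a)}(0)$ and $B=h^{(b)}(1)$ are linearly independent in $\mathbb C^2$. Then, for all sufficiently large $|z|$,*
$$|z|^q\big(|\mathcal Lh_0(z)|+|\mathcal Lh_1(z)|\big)\ge c\,(1+|e^{-z}|).$$

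**Proof.** By (7),
$$z^q\mathcal Lh(z)=z^d\big(A+O(1/|z|)\big)-e^{-z}B+\mathcal L(h^{(q)})(z).$$
The last term is $o(1+|e^{-z}|)$ as $|z|\to\infty$: approximate $h^{(q)}$ in $L_1$ by smooth functions and integrate by parts. Linear independence gives $|z^dA-e^{-z}B|\ge c(|z|^d+|e^{-z}|)$, which dominates both error terms. ∎

For even $K$, divide $[0,1]$ into intervals of length $2/K$. Let $E_K(h)$ be the $L_2$ distance from $h$ to the piecewise polynomials of degree at most $\lfloor s\rfloor$ on this partition. We use the standard estimate [18, Chapter 12]
$$E_K(h)\le CK^{-s'}\|h\|_{B^{s'}_{2,\infty}},\qquad 0<s'\le s, \tag{8}$$
and the embedding $B^s_{p,r}\subset B^s_{2,\infty}$ for $p\ge2$.

Fix a smooth probability density $\omega$ with compact support in $(0,1)$. Write $\bar h=h*\omega_K$, where $\omega_K=K\omega(K\cdot)$. Then, for $h\in L_2[0,1]$,
$$\|h\|_2\le C\|\bar h\|_{L_2(1/K,1)}+CE_K(h). \tag{9}$$
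To see this, let $I$ be an interval of the partition and $I^+$ its right half. Convolution with $\omega$ preserves the leading term of a polynomial, so it is injective on polynomials. By scaling, $\|P\|_{L_2(I)}\le C\|P*\omega_K\|_{L_2(I^+)}$ when $\deg P\le\lfloor s\rfloor$. Also $\|(h-P)*\omega_K\|_{L_2(I^+)}\le\|h-P\|_{L_2(I)}$. Take the best $P$ on each $I$ and sum the squares.

**Lemma 5.2.** *Let $\mathcal Q$ be admissible. There are $C$ and $K_0$ such that, for all $Q\in\mathcal Q$, all even $K\ge K_0$ and all complex $h_0,h_1,\ldots\in L_2[0,1]$,*
$$\|h_0\|_2\le C\Big(E_K(h_0)+\sum_{l=0}^{\nu}\Big|\int x^lh_0\Big|+\sum_{j\ge1}2^{-j}\|\bar R_j\|_{H^q(\mathbb R)}\Big),$$
*where $R_j=h_j*f_0-h_0*f_j$.*

**Proof.** Suppose not. By homogeneity, there is a sequence of counterexamples along which $K\to\infty$, $\|h_0\|_2=1$ and the bracket tends to zero. We suppress the index of this sequence.

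The set $\mathcal Q$ is weakly compact, so we may assume $Q\to Q^*\in\mathcal Q$. For continuous $v$ we have $\int vf_j=E_Q[e^{-iu_jU}v(V)]\to\int vf_j^*$. By (A1) and the compact embedding $H^\sigma\subset H^q$, it follows that $f_j\to f_j^*$ in $H^q(0,1)$. In particular, $A_j\to A_j^*$ and $B_j\to B_j^*$.

*Step 1: for each $j$, the functions $\bar h_j$ are bounded in $L_2$.* This is clear for $j=0$. By (6), the measures $\lambda_j=D^{a+1}f_j$ have bounded total variation. Therefore
$$\lambda_0*\bar h_j=D^{a+1}\bar R_j+\lambda_j*\bar h_0$$
is bounded in $L_2$.

For $\gamma>0$, the measure $e^{-\gamma x}(\lambda_0-A_0\delta_0)$ has total variation at most $C(e^{-\gamma}+\gamma^{-1/2})$. Since $A_0\to A_0^*\ne0$, we can fix $\gamma$ so that this is eventually at most $|A_0|/2$. Exponential weights commute with convolution, so
$$\tfrac12|A_0|\,\|e^{-\gamma x}\bar h_j\|_2\le\|e^{-\gamma x}(\lambda_0*\bar h_j)\|_2\le\|\lambda_0*\bar h_j\|_2.$$
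As $\bar h_j$ is supported in $[0,1+1/K]$, the claim follows.

*Step 2: the weak limits vanish.* By diagonal extraction, assume that $\bar h_j\to h_j^*$ weakly for every $j$. The limits are supported in $[0,1]$, and $\int x^lh_0^*=0$ for $0\le l\le a$. Passing to the limit in $\mathcal L\bar R_j$ gives
$$\mathcal Lh_j^*\,\mathcal Lf_0^*=\mathcal Lh_0^*\,\mathcal Lf_j^*\quad\text{on }\mathbb C.$$
Thus the meromorphic function $\Lambda=\mathcal Lh_0^*/\mathcal Lf_0^*$ satisfies $\mathcal Lh_j^*=\Lambda\,\mathcal Lf_j^*$ for all $j$.

The functions $\mathcal Lf_j^*$ have no common zero. Indeed, at a common zero $z$, the entire function $u\mapsto E_{Q^*}e^{-iuU-zV}$ would vanish at every $1/j$, hence identically. This contradicts (A4). So $\Lambda$ is entire.

From now on let $j$ be an index given by (A3) for $Q^*$. We have $|\mathcal Lh_0^*(z)|+|\mathcal Lh_j^*(z)|\le C(1+|e^{-z}|)$. Lemma 5.1 applied to $(f_0^*,f_j^*)$ gives $|\Lambda(z)|\le C|z|^q$ for large $|z|$. Hence $\Lambda$ is a polynomial.

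As $z\to+\infty$ along the real axis, $\mathcal Lh_0^*(z)\to0$, while $z^{a+1}\mathcal Lf_0^*(z)\to A_0^*\neq0$ by (6). Hence $\deg\Lambda\le a$. On the other hand, the vanishing moments and $\mathcal Lf_0^*(0)=1$ give $\Lambda$ a zero of order at least $a+1$ at the origin. Therefore $\Lambda=0$, and $h_0^*=h_j^*=0$.

*Step 3: strong convergence.* The Fourier transforms of $\bar h_0$ and $\bar h_j$ are uniformly bounded and tend to zero pointwise. By Plancherel's formula and dominated convergence, their convolutions with any $L_2$-convergent sequence tend to zero in $L_2$. This applies to the sequences $f_0^{(k)}$ and $f_j^{(k)}$ for $k\le q$.

Expand $D^{a+1}\bar R_j$ by (6) and restrict it to $(0,1)$, where the terms coming from $\delta_1$ vanish. We obtain
$$\|A_0\bar h_j-A_j\bar h_0\|_{L_2(0,1)}\to0.$$
Expand $D^q\bar R_j$ by (7) and restrict it to $(1+1/K,2)$, where the terms coming from $\delta_0$ vanish. We obtain
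$$\|B_0\bar h_j-B_j\bar h_0\|_{L_2(1/K,1)}\to0.$$
The determinant $A_0B_j-A_jB_0$ has a nonzero limit, so $\|\bar h_0\|_{L_2(1/K,1)}\to0$. By (9), $\|h_0\|_2\to0$, a contradiction. ∎

**Lemma 5.3.** *Under a) and $\|g\|_2\le M$, we have $\sup_jE\,N(\hat\varphi_j-\varphi_j)^2\le C/n$.*

**Proof.** As in [7], we condition on the signal $X$. Write $\hat\varphi_j-\varphi_j=\xi'+\xi''$ with $\xi''=E[\hat\varphi_j\mid X]-\varphi_j$. By a), $E|\xi''(t)|^2\le2M|\tilde g(t)|^2/m$. Hence $EN(\xi'')^2\le E\int|\xi''|^2\le C/m$.

Next, $\xi'=m^{-1}\sum_k\zeta_k$, where
$$\zeta_k(t)=e^{-iu_jX_{2k-1}-itX_{2k}}\big(e^{-iu_j\epsilon_{2k-1}-it\epsilon_{2k}}-\tilde g(u_j)\tilde g(t)\big).$$
Given $X$, the $\zeta_k$ are independent, centered and bounded by $2$. Their covariance kernels are bounded in modulus by $|\tilde g(t-t')|+|\tilde g(t)|$. With $(\cdot,\cdot)_T$ the inner product of $L_2[-T,T]$, it follows that, for $k\ne l$,
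$$E|(\zeta_k,\zeta_l)_T|^2\le\iint_{[-T,T]^2}\big(|\tilde g(t-t')|+|\tilde g(t)|\big)^2dt\,dt'\le CT.$$
Now
$$\frac1T\int_{-T}^T|\xi'|^2\le\frac8m+|S_T|,\qquad S_T=\frac2{m^2T}\sum_{k<l}\operatorname{Re}(\zeta_k,\zeta_l)_T.$$
The summands of $S_T$ are centered and uncorrelated, so $E|S_T|\le C/(m\sqrt T)$. Restricting the supremum in $N^2$ to $T=1,2,4,\dots$ loses at most a factor $2$. Summing the bounds on $E|S_T|$ over these values gives $EN(\xi')^2\le C/m$. ∎

**Proof of Theorem 3.1.** Since $\|\hat f-f\|_2\le2M$, we may assume $n\tau^2\ge1$. By b),
$$F_j=\tilde g(u_j)\big\{(1-\tau)\tilde f(u_j)f+\tau f_j\big\},$$
so $F=(F_j)$ belongs to $\mathcal C$.

Let $J$ be the contrast (5) with $\hat\varphi_j$ and $\hat\mu_l$ replaced by their means. Then $J(F)=0$ by (3). By (4), $|J_n-J|\le\eta$ on $\mathcal C$, where
$$\eta=\sum_{l=1}^\nu|\hat\mu_l-E\hat\mu_l|+L\sum_{j\ge1}2^{-j}\big\{N(\hat\varphi_0-\varphi_0)+N(\hat\varphi_j-\varphi_j)\big\}.$$
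Conditioning on $X$ and using (2) and a) gives $\operatorname{Var}\hat\mu_l\le C/n$. Together with Lemma 5.3 and Minkowski's inequality, this yields
$$J(\hat G)\le2\eta+1/n,\qquad E\,J(\hat G)^2\le C/n. \tag{10}$$

We apply Lemma 5.2 to $h_0=\hat f-f$ and
$$h_j=\frac1\tau\Big\{\frac{\hat G_j-F_j}{\tilde g(u_j)}-(1-\tau)\tilde f(u_j)h_0\Big\},\qquad j\ge1.$$
Substitution shows that $\hat G_j*f-\hat f*F_j=\tau\tilde g(u_j)R_j$. So the function inside the $j$-th norm in $J(\hat G)$ is
$$\Theta_j(t)=\tau\,\tilde g(u_j)\langle t\rangle^{\nu+1}\tilde g(t)\tilde R_j(t).$$
Use (2), the equality $q-\nu-1=d$ and the rapid decay of $\tilde\omega$. They give
$$\|\bar R_j\|_{H^q}^2\le\frac C{\tau^2}\int\langle t\rangle^{2\delta+2d}|\tilde\omega(t/K)|^2|\Theta_j(t)|^2dt\le\frac{CK^{2\delta+2d}}{\tau^2}\int\frac{|\Theta_j(t)|^2}{\langle t/K\rangle^2}\,dt.$$
Splitting the last integral at $|t|=K,2K,4K,\dots$ bounds it by $CKN(\Theta_j)^2$. Hence
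$$\sum_{j\ge1}2^{-j}\|\bar R_j\|_{H^q}\le C\tau^{-1}K^{\delta+d+1/2}J(\hat G). \tag{11}$$
Moreover, $\int h_0=0$ and $\sum_{l=1}^\nu|\int x^lh_0|\le J(\hat G)$. Lemma 5.2, (8), (10) and (11) now give
$$\mathrm{MISE}(\hat f)\le C\Big(K^{-2s}+\frac{K^{2\delta+2d+1}}{n\tau^2}\Big)$$
for every even $K\ge K_0$. Take $K\asymp(n\tau^2)^{1/(2s+2\delta+2d+1)}$. ∎

**Proof of Theorem 3.2.** We move an oscillating convolution factor from the noise to the signal. Only the part of the new signal that would fall outside $[0,1]$ can be detected, and that part is smaller by a factor $K^{-d}$.

*Step 1: a reference pair.* On $[0,1]$ put
$$e_0(x)=c_\gamma e^{-\gamma x}x^a(1-x)^b,\qquad e_1(x)=(x-\mu)e_0(x),$$
where $c_\gamma$ makes $e_0$ a density and $\mu$ is its mean. Then $|e_1|\le\kappa_0e_0$ for some $\kappa_0<1$.

Write $e_l=e^{-\gamma x}\pi_l$, where the polynomial $\pi_l$ has degree less than $n_1=a+b+2$. Then
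$$\tilde e_l(t)=\sum_{k<n_1}\frac{\pi_l^{(k)}(0)-e^{-\gamma-it}\pi_l^{(k)}(1)}{(\gamma+it)^{k+1}}. \tag{12}$$
In particular, $(\gamma+it)^{a+1}\tilde e_0(t)/c_\gamma=a!+O(1/\gamma)$ uniformly in $t$. Fix $\gamma$ so large that $|\tilde e_0(t)|\ge c\langle t\rangle^{-a-1}$.

A common zero of $\mathcal Le_0$ and $\mathcal Le_1$ would produce a double zero of $y(\zeta)=\int_0^1e^{\zeta x}x^a(1-x)^bdx$. There is none, because $y(0)\neq0$ and $y$ solves Kummer's equation
$$\zeta y''+(a+b+2-\zeta)y'-(a+1)y=0.$$
The ratio $e_1/e_0$ takes different values at the two endpoints, so Lemma 5.1 applies. With continuity, it gives
$$(1+|z|)^q\big(|\mathcal Le_0(z)|+|\mathcal Le_1(z)|\big)\ge c(1+|e^{-z}|),\qquad z\in\mathbb C. \tag{13}$$

*Step 2: perturbations.* Fix a nonzero real $\chi\in C_c^\infty(0,1)$ and an integer $n_0\ge\max(\delta,a+1)$. Let $\varepsilon>0$ be a small constant. For $K$ a multiple of $24$ and $\theta\in\{0,1\}^{K/3}$, put
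$$\chi_\theta(x)=\varepsilon K^{a+1-s-n_0-n_1}\sum_{K/3\le k<2K/3}\theta_k\,\chi(Kx-k),\qquad \ell=(D+\gamma)^{n_1}D^{n_0}\chi_\theta.$$
By (12),
$$\ell*e_l=v_l-w_l,\qquad l=0,1, \tag{14}$$
where
$$v_l=\sum_{k=a}^{n_1-1}\pi_l^{(k)}(0)(D+\gamma)^{n_1-1-k}D^{n_0}\chi_\theta,$$
$$w_l=e^{-\gamma}\sum_{k=b}^{n_1-1}\pi_l^{(k)}(1)(D+\gamma)^{n_1-1-k}D^{n_0}\chi_\theta(\cdot-1).$$
The $v_l$ are supported in $[1/3,2/3]$, and $\tilde v_l$ vanishes to order $n_0$ at zero. Also $w_l=D^{n_0}W_l$, with $W_l$ supported in $[4/3,5/3]$. Counting derivatives gives
$$\|D^kv_l\|_\infty\le C_k\varepsilon K^{k-s},\qquad\|w_l\|_\infty+K^{n_0}\|W_l\|_\infty\le C\varepsilon K^{-s-d}. \tag{15}$$

Set $e_{l,\theta}=e_l+v_l$. For small $\varepsilon$, the function $e_{0,\theta}$ is a density, $\int e_{1,\theta}=0$ and $|e_{1,\theta}|\le e_{0,\theta}$. Let $Q_\theta$ have density
$$e_{0,\theta}\otimes e_{0,\theta}+\tfrac13\,e_{1,\theta}\otimes e_{1,\theta},$$
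and let $\mathcal Q$ be the set of all these laws, over all $K$ and $\theta$. Its only limit point is the unperturbed law, which belongs to it. We check the four conditions.

- By (15) and interpolation, the $v_l$ are bounded in $B^s_{\infty,1}$. This gives (A1) for large $M$.
- Nothing changes near the endpoints, so (A2) holds.
- The two limits in (A3) differ by $\tilde e_{1,\theta}(u_j)/3$. This is nonzero for some $j$, by analyticity.
- By (15), $(1+|z|)^q|\mathcal Lv_l(z)|\le C\varepsilon(1+|e^{-z}|)$. By (13), $\mathcal Le_{0,\theta}$ and $\mathcal Le_{1,\theta}$ have no common zero when $\varepsilon$ is small. Since $e_{0,\theta}$ and $e_{1,\theta}$ are linearly independent, (A4) follows.

Thus $\mathcal Q$ is admissible.

We can write $v_0=\varepsilon K^{-s}\sum_k\theta_k\chi^{[K]}(Kx-k)$, where $\chi^{[K]}$ is the image of $\chi$ under a nonzero differential operator with constant coefficients. Each $\chi^{[K]}$ is nonzero, and $\chi^{[K]}\to\pi_0^{(a)}(0)\chi^{(n_0+n_1-1-a)}\ne0$ as $K\to\infty$. Therefore
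$$\|e_{0,\theta}-e_{0,\theta'}\|_2^2\ge c\,\varepsilon^2K^{-2s-1}\sum_k|\theta_k-\theta_k'|. \tag{16}$$

*Step 3: noise densities.* Let $g=(g_1+g_2)/2$. Here $g_1$ is the symmetrized gamma density with $\tilde g_1=(1+t^2)^{-\delta/2}$, and $g_2$ is the density proportional to $(1+x^2)^{-a-1}$.

The function $\tilde g_2$ is a positive multiple of the $(a+1)$-fold convolution power of $e^{-|t|}$. Hence $\tilde g\asymp\langle t\rangle^{-\delta}$. The derivatives of $\tilde g$ of order less than $2a+2$ are $O(\langle t\rangle^{-\delta})$, and its derivative of order $2a+2$ is a finite measure. Define $g_\theta$ by
$$\tilde g_\theta=\tilde g\,\frac{\tilde e_0}{\tilde e_{0,\theta}}=\tilde g\Big(1-\frac{\tilde v_0}{\tilde e_{0,\theta}}\Big).$$

By $a+1$ integrations by parts, $\tilde e_l$ and each of its derivatives are $O(\langle t\rangle^{-a-1})$. Likewise, by (15), $\tilde v_l$ and each of its derivatives are $O(\varepsilon\langle t\rangle^{-a-1})$. So $|\tilde e_{0,\theta}|\ge c\langle t\rangle^{-a-1}$ for small $\varepsilon$. It follows that, together with their derivatives up to order $2a+2$,
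$$\tilde e_l/\tilde e_{0,\theta}=O(1),\qquad\tilde v_0/\tilde e_{0,\theta}=O(\varepsilon). \tag{17}$$
Since $\delta>1$, Leibniz's rule and Fourier inversion give
$$|g_\theta(x)-g(x)|\le C\varepsilon(1+x^2)^{-a-1}.$$
Thus the real function $g_\theta$ is nonnegative for small $\varepsilon$. Since $\tilde g_\theta-\tilde g=O(|t|^{a+1})$ at zero, $g_\theta$ has mass one and the same first $a$ moments as $g$. It satisfies (2) for large $M$.

By construction, $e_{0,\theta}*g_\theta=e_0*g$ does not depend on $\theta$. Call this density $p_Y$, and note that $p_Y(y)\ge c(1+y^2)^{-a-1}$. Put $r_\theta=e_{1,\theta}*g_\theta$. By (14),
$$\tilde r_\theta-\tilde r_0=\tilde g\,\frac{\tilde v_1\tilde e_0-\tilde v_0\tilde e_1}{\tilde e_{0,\theta}}=\tilde g\,\frac{\tilde w_1\tilde e_0-\tilde w_0\tilde e_1}{\tilde e_{0,\theta}}.$$
Plancherel's formula and (17) give
$$\int\frac{(r_\theta-r_0)^2}{p_Y}\le C\sum_{l=0}^1\sum_{k=0}^{a+1}\int\langle t\rangle^{-2\delta}|\partial_t^k\tilde w_l(t)|^2dt\le C\varepsilon^2K^{-2(s+d+\delta)}. \tag{18}$$
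For the last inequality, use the bound on $w_l$ in (15) where $|t|>K$. Where $|t|\le K$, use $\tilde w_l=(it)^{n_0}\tilde W_l$, the inequality $n_0\ge\delta$ and the bound on $W_l$.

*Step 4: signal processes.* Let $(S_k)$ be the stationary Markov chain on $\{0,1,2\}$ that always moves from $1$ to $2$, and moves from $0$ or $2$ to each of $0$ and $1$ with probability $1/2$. Its stationary law is uniform. It divides time into singletons (state $0$) and pairs (states $1,2$).

Given $S$, generate these blocks independently. Singletons have density $e_{0,\theta}$, and pairs have density $e_{0,\theta}\otimes e_{0,\theta}+\tau e_{1,\theta}\otimes e_{1,\theta}$. The resulting stationary signal satisfies b) with $Q=Q_\theta$.

Each $X_k$ can be written as a function of $(S_k,Z_{k-1},Z_k)$, with $(Z_k)$ i.i.d. and independent of $S$. The chain $S$ is irreducible and aperiodic. So the three mixing coefficients of $X$ decay geometrically, uniformly in $K$, $\theta$ and $\tau$. Proposition 4.1 gives a).

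*Step 5: testing.* Let $\mathbb P_\theta$ be the law of $(S,Y_1,\dots,Y_n)$ under this signal and the noise $g_\theta$. Given $S$, a singleton or an incompletely observed pair has density $p_Y$. A complete pair has density $p_Y\otimes p_Y+\tau r_\theta\otimes r_\theta$.

We have $|r_\theta|\le p_Y$ and $|r_0|\le\kappa_0p_Y$. Bounding the Kullback–Leibler divergence of each pair by its $\chi^2$ divergence and using (18), we obtain
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le Cn\tau^2\int\frac{(r_\theta-r_0)^2}{p_Y}\le C\varepsilon^2n\tau^2K^{-2(s+d+\delta)}.$$
Let $K$ be the least multiple of $24$ exceeding $(n\tau^2)^{1/(2s+2\delta+2d+1)}$. The divergence is then at most $C\varepsilon^2K$.

The Varshamov–Gilbert bound [19, Lemma 2.9] gives at least $2^{K/24}$ nonzero words which, together with the zero word, are at mutual Hamming distance at least $K/24$. By (16), the corresponding densities are at mutual $L_2$ distance at least $c\varepsilon K^{-s}$. For small $\varepsilon$, the divergences are at most $1/10$ of the logarithm of the number of nonzero words. Fano's method [19, Theorem 2.5] then gives a minimax MISE of at least $cK^{-2s}$, even when $S$ is observed. ∎

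**Proof of Theorem 3.3.** Assume $n\tau^2\ge1$. Define $h_0=\hat f^\circ-f$ and the $h_j$ as in the proof of Theorem 3.1. Bounds (10) and (11) hold for the reduced contrast, with no use of noise moments.

Let $\Lambda(z)=\sum_{k=1}^a\Lambda_kz^k$ be the Taylor polynomial of degree $a$ of $\mathcal Lh_0/\mathcal Lf$ at zero. It has no constant term because $\int h_0=0$, and its coefficients are bounded. Put $h_j^\circ=h_j-\Lambda(D)f_j$, which belongs to $L_2[0,1]$.

This substitution leaves every $R_j$ unchanged. The moments of $h_0^\circ$ up to order $a$ vanish, and $h_0^\circ$ is bounded in $B^{s-a}_{2,\infty}$. Lemma 5.2 and (8), with $K$ optimized, give
$$E\|h_0^\circ\|_2^2\le C(n\tau^2)^{-2(s-a)/(2(s-a)+2\delta+2d+1)}. \tag{19}$$

It remains to bound $\Lambda$. As $y\downarrow0$, for $1\le k\le a$,
$$y^{k-a}f^{(k)}(yx)\to A_0\,x^{a-k}/(a-k)!$$
uniformly in $x\in[0,1]$ and $Q\in\mathcal Q$. The limits are linearly independent, and $|A_0|$ is bounded below on the compact set $\mathcal Q$. So there is $y_0>0$ such that, for $y\le y_0$,
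$$\|\Lambda(D)f\|_{L_2(0,y)}\ge c\,y^{a-1/2}\max_k|\Lambda_k|.$$
The definition of $\mathcal C$ gives $|h_0(x)|\le Cx^a$. Since $\Lambda(D)f=h_0-h_0^\circ$, we get
$$\max_k|\Lambda_k|\le C\big(y+y^{1/2-a}\|h_0^\circ\|_2\big).$$
Optimize over $y\le y_0$, recalling that $\|h_0^\circ\|_2$ is bounded. This gives $\|h_0\|_2\le C\|h_0^\circ\|_2^{2/(2a+1)}$. Jensen's inequality and (19) complete the proof. ∎

**Proof of Proposition 4.1.** Two variables bounded by $1$ and separated by $k$ time steps have covariance at most $4\alpha_k$ in absolute value [20]. The variance in a) is therefore at most $m(1+8\sum_k\alpha_k)$. ∎

**Proof of Proposition 4.2.** For a stationary square integrable sequence $(\xi_k)$ with $\sum_k\rho_{2^k}<\infty$, one has $\operatorname{Var}(\sum_{k\le m}\xi_k)\le Cm\operatorname{Var}\xi_1$, with $C$ depending only on a bound for the coefficients [21, Theorem 1.1]. Apply this to $\xi_k=\Psi(X_{2k-1},X_{2k})$.

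In the example, $(Z_{k\Delta})$ has the smooth symmetric transition density
$$\Pi(v,w)=1+2\sum_{k\ge1}e^{-\pi^2k^2\Delta/2}\cos(\pi kv)\cos(\pi kw),$$
so $\rho_k\le e^{-\pi^2k\Delta/2}$. We have $f_j=f\cdot(\Gamma_j\circ\Phi)$, where the functions $\Gamma_j(w)=\int e^{-iu_j\Phi^{-1}(v)}\Pi(v,w)\,dv$ have uniformly bounded derivatives of each order. Since $\Phi$ is bounded in $H^{q+1}$ and $H^\sigma$ is an algebra, (A1) holds.

The map $\Phi^{-1}$ is injective and $\Pi(\cdot,0)\ne\Pi(\cdot,1)$. So the conditional laws at the two endpoints differ, and analyticity of their Fourier transforms gives (A3). The transition operator has no zero eigenvalue, which gives (A4). Finally, $Q$ has density $f(x)f(x')\Pi(\Phi(x),\Phi(x'))$. These laws form a continuous image of the compact set $\mathcal D$, hence an admissible set. ∎

**Proof of Proposition 4.3.** The first claim follows from $2\alpha_k\le\beta_k$.

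In the example, $\beta_k\le\tau^k$, and b) holds with $Q$ the law of $(X_1,X_1)$. Then $f_j(x)=e^{-iu_jx}f(x)$, which gives (A1) and (A3). Also $E_Q[e^{-zV}\mid U]=e^{-zU}\ne0$, which gives (A4). These laws again form a continuous image of $\mathcal D$. ∎
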